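# Exact equilibrium cycles in ride hailing with a small positive driver abandonment rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walunj, Singhal, Kavitha and Nair showed that price competition between two ride-hailing platforms can produce an *equilibrium cycle*. Their theorem concerns a discontinuous limit game, obtained by sending the driver abandonment rate $\beta$ to zero. We analyse the queueing game itself, for $N\ge2$ symmetric platforms with static prices and a concave acceptance probability. For every $\beta>0$ it has at most one pure Nash equilibrium. For small $\beta>0$ we find three regimes.

When drivers are scarce and the price cap exceeds the market-clearing price, the equilibrium exists. At intermediate supply it does not. There is then a least equilibrium cycle, whose endpoints we determine up to $o(\sqrt\beta)$ and which cyclic best responses traverse in order $\beta^{-1/2}$ steps. When drivers are abundant and the rejection probability behaves like a power of the price near zero, there is again no pure equilibrium and a least cycle. Its prices vanish with $\beta$, exponentially fast except on the boundary of the regime. We also locate the transition between the first two regimes, with a sharp constant.

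## I. Introduction

Passengers can move between ride-hailing platforms at almost no cost, so a platform's price determines its market share as well as its revenue per ride. Walunj et al. [1] model each of two platforms as a queue of drivers who abandon at rate $\beta$. Passengers divide themselves so as to equalize the probability of getting a ride. The main result of [1], Theorem 5, exhibits an equilibrium cycle: an interval of prices that no platform wants to leave, but within which some platform always wants to move.

That theorem is about the limit $\beta\to0$. The limit payoffs jump when two prices cross, whereas the payoffs are continuous for every $\beta>0$. The convergence is therefore not uniform, and the limit theorem does not say whether the actual system has a Nash equilibrium or a cycle. We answer this for small $\beta>0$, using exact best responses. Throughout, the platforms are symmetric, prices are static, and NE means pure Nash equilibrium.

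The contributions are the following, each for any number $N\ge2$ of platforms.

- For every $\beta>0$ there is at most one NE, and a scalar equation gives the only candidate (Theorem 1).
- In the parameter range of [1, Theorem 5] and its $N$-platform analogue, the actual game with small $\beta$ has no NE. It has an equilibrium cycle contained in every other one. This cycle converges to the limit interval, and we find the correction of order $\sqrt\beta$ (Theorem 2(ii)).
- The cycle extends to abundant drivers, where [1] obtains only $\epsilon$-equilibria near price zero. Under a power-law condition at zero, we find the asymptotics of both endpoints (Theorem 2(iii)).
- With scarce drivers, a price cap above the market-clearing price, and small $\beta$, an exact NE exists (Theorem 2(i)). It survives slightly beyond the threshold of the limit game, and we determine how far (Theorem 3).
- At intermediate supply and small $\beta$, platforms that best respond in turn oscillate forever. We find the asymptotic period (Theorem 4).

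Section II sets up the model. Sections III and IV state the results, and Section V concludes. Proofs are in Appendix A, and two auxiliary lemmas are in Appendix B.

### Literature Review

The closest work is [1] and its extended version [2]. The latter gives a mixed equilibrium of the limit duopoly supported on the cycle, and shows that the limit equilibria and cycle remain valid for small $\beta$ in an $\epsilon$-approximate sense. We know of no earlier determination of the exact equilibria or exact least cycle for $\beta>0$. A general theory of equilibrium cycles is developed in [3]. The notion is related to the curb sets of Basu and Weibull [4].

The limit game is a Bertrand–Edgeworth game, and its cycle is the classical Edgeworth price range. See [5] for two firms, [6] for symmetric oligopoly, and [7] for price cycles under alternating moves. The limit interval for $N$ platforms is thus not new. It is also known that continuous payoffs need not restore a pure equilibrium, under product differentiation [8] or under convex congestion [9]. Our first-order condition is of the type used in [9].

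Allon and Gurvich [10] introduced fluid and diffusion games to construct $\epsilon$-equilibria among service providers. We borrow the idea of a diffusion game, and obtain exact equilibria by proving that its payoff is strictly unimodal. The truncated Gaussian limit for a queue with abandonment is standard [11]. Our Gaussian inequalities build on one of Sampford [12].

## II. Model and Preliminaries

### A. Platforms and passengers

The model is that of [1], with $N\ge2$ platforms. Passengers arrive at total rate $\Lambda>0$. Platform $i$ receives a Poisson stream of rate $\lambda_i$ and quotes a price $\phi_i\in[0,\phi_h]$. A passenger who finds a waiting driver accepts with probability $f(\phi_i)$. We always assume:

**A.1** $f:[0,\phi_h]\to(0,1]$ is concave, strictly decreasing and differentiable, and $f(0)=1$.

Only in Theorem 2(iii) do we also assume:

**A.2** $1-f(\phi)\sim c\phi^k$ as $\phi\downarrow0$, for some $c>0$ and $k\ge1$.

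Both examples in [1] satisfy A.2. Put $g=-\log f$ and $\varepsilon(\phi)=\phi g'(\phi)$. Then $g$ is convex and $C^1$, and the elasticity $\varepsilon$ increases strictly from $\varepsilon(0)=0$.

Drivers reach each platform at effective rate $e>0$. The letter $e$ always denotes this rate, and the exponential function is written $\exp$. Let $x_i=\lambda_if(\phi_i)$. By [1, Lemma 1], the stationary probability of $n$ waiting drivers is proportional to $e^n/\prod_{j=1}^n(x_i+j\beta)$. Define
$$
W(x)=\sum_{n\ge1}\frac{e^n}{\prod_{j=1}^n(x+j\beta)},\qquad A(x)=\frac{W(x)}{1+W(x)},\qquad T(x)=xA(x). \tag{1}
$$
Here $A(x_i)$ is the probability that a driver is available, and $t_i=T(x_i)$ is the *throughput* of platform $i$. Its blocking probability is $\mathcal B_i=1-f(\phi_i)A(x_i)$. Its payoff is the revenue $\mathcal M_i=\phi_it_i$.

**Lemma 1.** *For every $\beta>0$, $T$ maps $[0,\infty)$ onto $[0,e)$ with $T'>0$. The function $L(t)=-\log A(T^{-1}(t))$ is smooth and positive, with $L'>0$, $L''>0$ and $L(e-)=\infty$.*

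Let $S(w)=L^{-1}(w)$ for $w\ge L(0)$, and $S(w)=0$ otherwise.

### B. The Wardrop split

The rates $\lambda_i$ sum to $\Lambda$, and only platforms with minimal $\mathcal B_i$ receive passengers. For $N=2$ this is the split used in [1].

When the prices $\phi_2,\dots,\phi_N$ are fixed, we write $\rho$ for their maximum and $t(\phi)$ for the throughput of platform 1 at price $\phi$.

**Lemma 2.** *The split is unique and the payoffs are continuous. We have $t_i=S(\sigma-g(\phi_i))$, where $\sigma$ is the unique solution of*
$$
\sum_i S(\sigma-g(\phi_i))=\Lambda\exp(-\sigma). \tag{2}
$$
*Moreover:*

*(a) For every real $\tau$, $t(\phi)$ lies between $S(\tau-g(\phi))$ and $\Lambda\exp(-\tau)-\sum_{j\ge2}S(\tau-g(\phi_j))$.*

*(b) If $\phi\ge\rho$, then $t(\phi)\le\Lambda f(\phi)/N$ and $t(\phi)\le[\Lambda f(\phi)-(N-1)S(g(\phi)-g(\rho))]^+$.*

*(c) If $\phi'\le\rho\le\phi$, then $t(\phi')\ge\min\{S(g(\rho)-g(\phi')),\,2t(\phi)\}$.*

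When all throughputs are positive, put $s_j=1/L'(t_j)$ and $H=\sum_j(t_j+s_j)$. Differentiating (2) gives
$$
\frac{\partial\mathcal M_i}{\partial\phi_i}=t_i-\varepsilon(\phi_i)\Big(\frac1{s_i}+\frac1{H-s_i}\Big)^{-1}. \tag{3}
$$

### C. Equilibrium cycles

**Definition 1** ([1], stated for $N$ players). A closed interval $I\subseteq[0,\phi_h]$ is an *equilibrium cycle* if both of the following hold.

1. Whenever all rivals price in $I$, each price outside $I$ is strictly worse than some price in $I$.
2. At every profile in $I^N$, some platform has a strictly profitable deviation within $I$.

Since payoffs are continuous, the first condition says that all best responses to prices in $I$ lie in $I$. If there is no NE, it implies the second, and $[0,\phi_h]$ is trivially a cycle. The informative object is therefore a *least* equilibrium cycle, meaning one contained in all others. Minimality here is among intervals, not among the more general sets allowed in [3].

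### D. Patient drivers

Put $\kappa=\sqrt{\beta/e}$. For real $z$ define
$$
J(z)=\int_0^\infty\exp(zr-r^2/2)\,dr,\quad h=\frac1J,\quad y=z+h,\quad \eta=hy,\quad V=1-\eta,\quad u=\frac\eta V .
$$
From $J'=1+zJ$ we get $h'=-\eta$, $y'=V$ and $K:=V'=h(y^2-V)$.

The functions $y,V,K$ are the first three cumulants of the density proportional to the integrand. They tend to $0$ as $z\to-\infty$, while $h\to\infty$. As $z\to\infty$, we have $h,\eta\to0$ and $y\to\infty$. Lemma 4 in Appendix B gives $K>0$, so $u$ decreases strictly from $\infty$ to $0$.

Define $Y$ on $(0,\infty)$ by $Y(h(z))=y(z)$. Then $Y'(h(z))=-1/u(z)$, so $Y$ is strictly convex and decreases from $\infty$ to $0$. For $\phi>0$ let
$$
\omega(\phi)=\arg\min_{w>0}\Big\{\frac{w}{\varepsilon(\phi)}+Y(w)\Big\}=h\big(u^{-1}(\varepsilon(\phi))\big).
$$

**Lemma 3.** *As $\beta\to0$:*

*(a) $Y_\beta(w):=\kappa^{-1}(1-S(\kappa w)/e)$ converges to $Y$ in $C^2$ on compact subsets of $(0,\infty)$.*

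*(b) $e-S(w)=o(\kappa)$ if $w/\kappa\to\infty$, and $L(t)=o(\kappa)$ if $(e-t)/\kappa\to\infty$.*

*(c) For fixed $\delta>0$, $S'(w)=o(\kappa)$ uniformly in $w\ge\delta$, and $L'(t)=o(\kappa)$ uniformly in $t\le e-\delta$.*

## III. Oligopoly with a Positive Abandonment Rate

The first result needs no condition on $\beta$. Write $\Gamma(x)=x+x/(Nx+N-1)$.

**Theorem 1.** *For every $\beta>0$ there is at most one NE, and it is symmetric. Let $t$ be the common throughput when all platforms charge $\phi$. The equation $\Gamma(tL'(t))=\varepsilon(\phi)$ has at most one root in $(0,\phi_h]$. The only possible NE price is this root, or $\phi_h$ if there is no root.*

To describe the regimes, define
$$
m(\phi)=\phi\big(\Lambda f(\phi)-(N-1)e\big),\qquad \phi_U=\arg\max_{[0,\phi_h]}m,\qquad \phi_L=\frac{m(\phi_U)}e .
$$
The function $m$ is strictly concave. When it exists, $\underline\phi=f^{-1}(Ne/\Lambda)$ is the market-clearing price. For $N=2$, Theorem 5 of [1] says that $[\phi_L,\phi_U]$ is an equilibrium cycle of the limit game under the hypothesis of part (ii) below.

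**Theorem 2.** *Fix $N,e,\Lambda$ and $f$ satisfying A.1. The following hold for all sufficiently small $\beta>0$, with asymptotics taken as $\beta\to0$.*

*(i) (Scarce drivers.) If $\Lambda f(\phi_h)<Ne\le\Lambda f(\phi_U)$, there is exactly one NE. Its price is*
$$
\underline\phi\,\big(1+\kappa z^*/\varepsilon(\underline\phi)\big)+o(\kappa),\qquad\text{where }\Gamma(u(z^*))=\varepsilon(\underline\phi).
$$

*(ii) (Intermediate supply.) If $(N-1)e<\Lambda$ and $\Lambda f(\phi_U)<Ne$, there is no NE. There is a least equilibrium cycle $[a_\beta,b_\beta]$, and*
$$
a_\beta=\phi_L\big(1+\kappa\,Y(\omega(\phi_L))\big)+o(\kappa),\qquad b_\beta=\phi_U+o(\kappa).
$$

*(iii) (Abundant drivers.) If $\bar t:=\Lambda/(N-1)\le e$ and A.2 holds, there is no NE, and there is a least equilibrium cycle $[a_\beta,b_\beta]$. If $\bar t<e$ then, with $\gamma=\log(e/\bar t)$,*
$$
b_\beta\sim\Big(\frac{\beta}{2\pi\bar t c^2}\Big)^{1/(2k)}\exp\Big(-1-\frac{e-\bar t-\gamma\bar t}{k\beta}\Big),\qquad \frac{a_\beta}{b_\beta}\sim\frac{(N-1)k\beta}{\gamma\bar t}.
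$$
*If $\bar t=e$ then, with $v^*>0$ the solution of $v\,y(v)=k$,*
$$
b_\beta\sim\big(\kappa h(v^*)/c\big)^{1/k},\qquad a_\beta/b_\beta\sim(N-1)v^*\kappa .
$$

The cycle in part (iii) cannot be seen in the limit game, because all its prices tend to zero. In relative terms it is the widest one, since $b_\beta/a_\beta\to\infty$.

The three regimes cover all rates with $\Lambda f(\phi_h)<Ne$. If $\Lambda f(\phi_h)>Ne$, then (2) keeps $\sigma-g(\phi_h)$ above a positive constant. Lemma 3 and (3) then make $\phi_h$ a dominant strategy for small $\beta$. We do not treat the case $\Lambda f(\phi_h)=Ne$.

## IV. Onset and Period of the Cycle

In the limit game, the NE disappears as soon as some price above $\underline\phi$ has $m(\phi)>e\underline\phi$. In the actual game, this gain must exceed a definite multiple of $\kappa$. Let $z_N$ solve $\Gamma(u(z_N))=1/N$, and put $C_N=Nz_N-y(z_N)$.

**Theorem 3.** *We have $C_N>0$. Fix $N,e,f$, and let $\Lambda=\Lambda_\beta$ converge as $\beta\to0$ to a value at which $\Lambda f(\phi_h)<Ne=\Lambda f(\phi_U)$. With $m$ and $\underline\phi$ evaluated at $\Lambda_\beta$, put*
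$$
\Delta_\beta=\frac1\kappa\Big(\frac{\max_{\phi\ge\underline\phi}m(\phi)}{e\underline\phi}-1\Big).
$$
*If $\limsup\Delta_\beta<C_N$, an NE exists for all small $\beta$. If $\liminf\Delta_\beta>C_N$, then for all small $\beta$ there is no NE.*

For example, take $N=2$ and $f(\phi)=1-\phi$, with $1/3<\phi_h<1$. The threshold of the limit game is $e/\Lambda=1/3$. If $e/\Lambda=1/3+\theta(\beta/e)^{1/4}$ with $\theta>0$, direct substitution gives $\Delta_\beta\to81\theta^2/4$. The actual transition is therefore at $\theta=\frac29\sqrt{C_2}$. Numerically $C_2\approx1.32$, which gives $\theta\approx0.26$.

Next, let the platforms revise their prices in a fixed cyclic order, each choosing any best response. Let $\pi_n$ be the $n$th posted price and $\rho_n=\max(\pi_{n-1},\dots,\pi_{n-N+1})$. Call revision $n$ a *reset* if $\pi_n\ge\rho_n$.

**Theorem 4.** *Under the hypothesis of Theorem 2(ii) and for small $\beta$, every trajectory has infinitely many resets. Between consecutive resets, $\rho_n$ falls monotonically from $\phi_U+o(\kappa)$ to $\phi_L+O(\kappa)$. Uniformly over trajectories, the number of revisions between consecutive resets is*
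$$
(1+o(1))\,\frac{N-1}{\kappa}\int_{\phi_L}^{\phi_U}\frac{g'(\phi)}{\omega(\phi)}\,d\phi .
$$

## V. Conclusion

The equilibrium cycle of [1] does not depend on the discontinuity of the limit payoffs. For small positive $\beta$ it is present in the queueing game with any number of symmetric platforms, and under A.2 it persists however abundant drivers become. The limit game locates the onset of cycling only up to an error, which has order $\beta^{1/4}$ in the linear example. We have not settled the existence of an NE for arbitrary $\beta$, nor treated asymmetric platforms or state-dependent prices.

## Appendix A

**Proof of Lemma 1.** Let $n$ be the stationary number of waiting drivers. Flow balance gives $T(x)=e-\beta\,\mathbb E[n]$. Hence
$$
T'(x)=\beta\,\mathrm{Cov}\Big(n,\ \sum_{j=1}^n\frac1{x+j\beta}\Big)>0 .
$$
Also $T(0)=0$, and both $\mathbb E[n]$ and $A(x)$ tend to $0$ as $x\to\infty$.

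Write each term of (1) as a beta integral and substitute $v=\exp(-\kappa r)$. For $x=e(1-\kappa z)>-\beta$ this gives
$$
W(x)=\frac e\beta\int_0^1v^{x/\beta}\exp\Big(\frac{e(1-v)}\beta\Big)dv=\frac{J_\beta(z)}\kappa, \tag{4}
$$
where
$$
J_\beta(z)=\int_0^\infty\exp\Big(zr-\kappa r-\frac{\exp(-\kappa r)-1+\kappa r}{\kappa^2}\Big)dr .
$$
Thus $W$ is smooth and log-convex, with $W'<0$.

The last integrand is log-concave in $r$. A log-concave density on $[0,\infty)$ has increasing failure rate, and so satisfies $\mathbb E[r^2]\le2(\mathbb E r)^2$ [13]. Therefore $WW''\le2(W')^2$, which says that $B=1/A=1+1/W$ is convex.

Now $dT/dA=x-B/B'$ is negative, and its $x$-derivative is $BB''/(B')^2\ge0$. So $A$ is a concave function of $t$ with negative derivative. It follows that $L'>0$ and $L''>0$. ∎

**Proof of Lemma 2.** Given a split, put $\exp(-\sigma)=1-\min_i\mathcal B_i$. Then $g(\phi_i)+L(t_i)\ge\sigma$, with equality if $t_i>0$. This says that $t_i=S(\sigma-g(\phi_i))$. Since $t_i=\lambda_i\exp(-\sigma)$, summing gives (2).

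By monotonicity, (2) has exactly one solution, and it is continuous in the prices. Conversely, this solution defines a split through $\lambda_i=t_i\exp(\sigma)$.

(a) The first quantity is nondecreasing in $\tau$, the second is decreasing, and both equal $t(\phi)$ at $\tau=\sigma$.

(b) Platform 1 has the smallest throughput, and $\sigma>g(\phi)$ if $t(\phi)>0$. This gives the first bound. The second follows from (a) with $\tau=g(\phi)$.

(c) We may assume that $t(\phi)>0$ and $\phi_2=\rho$. Let $\sigma$ and $t_j$ refer to the profile in which platform 1 charges $\phi$, so that $\sigma>g(\rho)$. Apply (a) to $\phi'$ with $\tau=g(\rho)$. Since $S(0)=0$, the second quantity is at least
$$
\Lambda\exp(-\sigma)-\sum_{j\ge3}t_j=t_1+t_2\ge2t(\phi). \qquad\blacksquare
$$

**Proof of Lemma 3.** The quantity
$$
\frac{\exp(-\kappa r)-1+\kappa r}{\kappa^2}=\int_0^r(r-s)\exp(-\kappa s)\,ds
$$
increases to $r^2/2$ as $\kappa\downarrow0$. It is at least $r/\kappa_0-1/\kappa_0^2$ for $\kappa\le\kappa_0$. By dominated convergence, $J_\beta\to J$ locally uniformly with all derivatives.

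By (4), the graph of $Y_\beta$ contains the curve
$$
z\mapsto\Big(\frac{\log(1+\kappa/J_\beta)}{\kappa},\ \frac{1+zJ_\beta}{J_\beta+\kappa}\Big),\qquad z<1/\kappa .
$$
This curve converges locally, with all derivatives, to $(h,y)$. Since $h'<0$, part (a) follows.

Part (b) follows from (a), the monotonicity of $S$, and the facts that $Y$ is finite and $Y(\infty)=0$. For (c), Lemma 1 gives, for small $\beta$, the bounds $S'(w)\le2(e-S(\delta/2))/\delta$ and $L'(t)\le2L(e-\delta/2)/\delta$. Now apply (b). ∎

**Proof of Theorem 1.** At price zero a platform has the largest throughput, which is positive. By continuity, it earns positive revenue at a small positive price. So all prices and throughputs are positive at an NE.

By (3), the number $G_i=t_iH/(s_i(H-s_i))$ then satisfies $G_i\ge\varepsilon(\phi_i)$, with equality if $\phi_i<\phi_h$. Suppose $\phi_i<\phi_j$. Then $t_i>t_j$, and $s_i<s_j$ by Lemma 1. Hence
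$$
s_j(H-s_j)-s_i(H-s_i)=(s_j-s_i)(H-s_i-s_j)>0 .
$$
This gives $\varepsilon(\phi_i)=G_i>G_j\ge\varepsilon(\phi_j)$, a contradiction.

At a common price $\phi$ we have $G_i=\Gamma(tL'(t))$, where $g(\phi)+L(t)=\log(\Lambda/(Nt))$. So $t$ decreases in $\phi$, and $\Gamma(tL'(t))-\varepsilon(\phi)$ is strictly decreasing. The theorem follows. ∎

In the next two proofs, asymptotic statements are uniform over the rivals' prices and the choice of best response. We establish them along arbitrary sequences with $\beta\to0$, passing to subsequences when convenient. Both proofs end by checking conditions (C1)–(C3) of Lemma 5 in Appendix B.

**Proof of Theorem 2(ii).** Since $m'(0)>0$, we have $m(\phi_U)>0$. So $t^*=\Lambda f(\phi_U)-(N-1)e$ lies in $(0,e)$, and $0<\phi_L<\phi_U$. Also $m(\phi_L)<m(\phi_U)=e\phi_L$. Therefore
$$
(N-1)e<\Lambda f(\phi)<Ne\qquad\text{on }[\phi_L,\phi_U]. \tag{5}
$$

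*Step 1: a guaranteed revenue.* Lemma 3(b) gives $L(t^*)=o(\kappa)$. Lemma 2(a) with $\tau=g(\phi_U)+L(t^*)$ then gives $t(\phi_U)\ge t^*-o(\kappa)$. So every best response earns at least $e\phi_L-o(\kappa)$. In particular, it is a price of at least $\phi_L-o(\kappa)$, and its throughput is bounded away from zero.

*Step 2: a best response $\phi\ge\rho$ equals $\phi_U+o(\kappa)$ and earns $e\phi_L+o(\kappa)$.* By Step 1, (5) and Lemma 2(b), $t(\phi)$ is bounded away from $e$.

Suppose $\phi-\rho\to0$, and fix a small $\delta>0$. By Lemmas 2(c) and 3(b),
$$
t(\rho-\delta)\ge\min\{e-o(1),\,2t(\phi)\}.
$$
This exceeds $t(\phi)$ by a factor bounded away from $1$, independently of $\delta$. For small $\delta$ the price $\rho-\delta$ then beats $\phi$. Hence $\phi-\rho$ is bounded away from zero.

Lemma 3 now gives $\sigma-g(\phi)=L(t(\phi))=o(\kappa)$ and $1/s_1=o(\kappa)$. For each rival it gives $t_j=e-o(\kappa)$ and $s_j=o(\kappa)$. By (2) and (3),
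$$
\mathcal M_1=m(\phi)+o(\kappa),\qquad \partial\mathcal M_1/\partial\phi_1=m'(\phi)+o(\kappa).
$$
By optimality, this derivative is nonnegative, and it vanishes if $\phi<\phi_h$. Since $\phi f'(\phi)$ is nonincreasing, we obtain the following.

- If $\phi>\phi_U$, then $m'(\phi_U)=0$ and $-o(\kappa)\le m'(\phi)\le\Lambda(f(\phi)-f(\phi_U))<0$.
- If $\phi<\phi_U$, then $m'(\phi_U)\ge0$ and $o(\kappa)=m'(\phi)\ge\Lambda(f(\phi)-f(\phi_U))>0$.

As $|f'|$ is bounded away from zero on $[\phi_L/2,\phi_h]$, the claim follows.

*Step 3: undercutting.* Let $\rho\to\rho_0\in[\phi_L,\phi_U]$, and let $\phi\le\rho$ be any price. Then $\sigma>g(\rho)$. Otherwise the left side of (2) would be at most $(N-1)e$ and the right side at least $\Lambda f(\rho)$, contrary to (5).

By Lemma 2(b), the rival charging $\rho$ has throughput at most $\Lambda f(\rho)/N$, which is bounded away from $e$. Hence $\sigma=g(\rho)+o(\kappa)$.

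Write $g(\rho)-g(\phi)=\kappa w$, so that $t(\phi)=S(\kappa(w+o(1)))$. Then
$$
\frac1\kappa\log\frac{e\rho}{\mathcal M_1}=\frac1\kappa\log\frac\rho\phi+\frac1\kappa\log\frac e{t(\phi)} .
$$
Both terms on the right are nonnegative. The first diverges if $w\to\infty$, and the second diverges if $w\to0$. If $w\to w_0\in(0,\infty)$, their sum tends to $w_0/\varepsilon(\rho_0)+Y(w_0)$. So any best response $\phi\le\rho$ satisfies
$$
g(\phi)=g(\rho)-\kappa\,\omega(\rho_0)+o(\kappa),\qquad t(\phi)=e\big(1-\kappa Y(\omega(\rho_0))\big)+o(\kappa). \tag{6}
$$

*Step 4: the cycle.* Put $\hat a=\phi_L(1+\kappa Y(\omega(\phi_L)))$ and fix $\delta>0$. Define $a^\pm$, $b^\pm$ and $\psi$ by
$$
a^\pm=\hat a\pm2\delta\kappa,\qquad b^-=\phi_U-\delta\kappa,\qquad b^+=\min\{\phi_U+\delta\kappa,\phi_h\},
$$
$$
g(\psi)=g(\hat a+\delta\kappa)+\kappa\,\omega(\phi_L).
$$

Let $\phi\ge\rho$ be a best response. Step 2 gives $\phi\in[b^-,b^+]$, so $\rho\le b^+$. Suppose $\rho\ge\psi$. At the price $\hat a+\delta\kappa$, Step 3 gives $\sigma>g(\psi)$, so the throughput is at least $S(\kappa\omega(\phi_L))$. This price earns at least $e\phi_L+e\delta\kappa-o(\kappa)$, contradicting Step 2. Thus $\rho<\psi$, which proves (C1).

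In particular, a best response at $\rho=\psi$ undercuts. By (6) it equals $\hat a+\delta\kappa+o(\kappa)$, which proves (C3).

Finally, suppose that $\rho\le b^+$ and a best response satisfies $\phi<a^-$. Then $\phi<\rho$ by Step 2, and $\phi\to\phi_L$ by Step 1. By (6), $\rho\to\phi_L$ and the revenue is at most $e\phi_L-2e\delta\kappa+o(\kappa)$. This contradicts Step 1 and proves (C2).

Lemma 5 applies, and $\delta$ was arbitrary. ∎

**Proof of Theorem 2(iii).** For $0<x<e$, (4) gives
$$
W(x)=\exp(e/\beta)\,(\beta/e)^{x/\beta}\int_0^{e/\beta}r^{x/\beta}\exp(-r)\,dr .
$$
By Chebyshev's inequality, the integral is asymptotic to the complete gamma integral. Stirling's formula then yields, locally uniformly in $x\in(0,e)$,
$$
W(x)\sim\sqrt{2\pi x/\beta}\,\exp\big((e-x-x\log(e/x))/\beta\big). \tag{7}
$$

Put $\ell=1/W(\bar t)$. If $\bar t<e$, let $q=\beta$ and $\Omega(v)=\exp(\gamma v)$. If $\bar t=e$, let $q=e\kappa$ and $\Omega(v)=J(v)/J(0)$. By (7) in the first case and (4) in the second, $\ell\to0$ and
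$$
\Omega_\beta(v):=\ell\,W(\bar t-qv)\to\Omega(v)\qquad\text{for every real }v.
$$
Both $\Omega_\beta$ and $\Omega$ are strictly increasing and log-convex, have range $(0,\infty)$, and equal $1$ at $0$.

For $w>0$, define the decreasing function $v_\beta$ by $\Omega_\beta(v_\beta(w))=\ell/(\exp(w)-1)$. Equivalently, $A(\bar t-qv_\beta(w))=\exp(-w)$. So $S(w)=\exp(-w)(\bar t-qv_\beta(w))^+$, and
$$
\Lambda\exp(-w)-(N-1)S(w)=(N-1)\exp(-w)\min\{\bar t,\,qv_\beta(w)\}. \tag{8}
$$
We use three facts.

- **(F1)** If $w/\ell\to\theta\in(0,\infty)$, then $v_\beta(w)\to\Omega^{-1}(1/\theta)$.
- **(F2)** We have $v_\beta(w)\le0$ for $w\ge\ell$. For a constant $C$, we have $v_\beta(w)\le1+C\log(\ell/w)$ for $w\le\ell$. This holds because $\log\Omega_\beta(v)\ge v\log\Omega_\beta(1)$ for $v\ge1$.
- **(F3)** If $\ell q^k=O(w)$, then $S(w)\ge\bar t-o(1)$. If also $w=O(\ell)$, then $S(w)\to\bar t$. This follows from (F1), (F2) and the monotonicity of $S$.

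Convexity of $g$ gives $g(\phi)-g(\rho)\ge(1-\rho/\phi)g(\phi)$ for $\phi>\rho$. So Lemma 2(b) and (8) give
$$
t(\phi)\le(N-1)\,q\,\big[v_\beta\big((1-\rho/\phi)g(\phi)\big)\big]^+\qquad(\phi>\rho). \tag{9}
$$

The function $v\,\Omega(v)^{-1/k}$ is strictly log-concave on $(0,\infty)$ and vanishes at both ends. Let $v^*$ be its maximizer. Then $v^*=k/\gamma$ if $\bar t<e$, and $v^*y(v^*)=k$ if $\bar t=e$. Put
$$
P=(\ell/c)^{1/k},\qquad \hat b=P\,\Omega(v^*)^{-1/k},\qquad \hat a=(N-1)qv^*\hat b/\bar t .
$$
By A.2, $g(\phi)/\ell\sim(\phi/P)^k$ as $\phi\to0$. By (7) and (4), the formulas in the theorem are equivalent to $a_\beta\sim\hat a$ and $b_\beta\sim\hat b$.

*Step 1: a guaranteed revenue.* Apply Lemma 2(a) to the price $\hat b$, with $\tau=(1+\delta)g(\hat b)$ and $\delta>0$ fixed. The first quantity tends to $\bar t$ by (F3). By (8) and (F1), the second is at least
$$
(N-1)\,q\,\big(\Omega^{-1}(\Omega(v^*)/(1+\delta))-o(1)\big).
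$$
Letting $\delta\downarrow0$, every best response earns at least $(1-o(1))\bar t\hat a$.

*Step 2: undercutting.* Suppose $\hat a=O(\rho)$, and fix $\delta\in(0,1)$. Then $g(\rho)-g((1-\delta)\rho)\ge\delta g(\rho)$ and $\ell q^k=O(g(\rho))$. By (F3),
$$
S\big(g(\rho)-g((1-\delta)\rho)\big)\ge\bar t-o(1). \tag{10}
$$
Suppose also that $\rho=O(P)$. Apply Lemma 2(a) to the price $(1-\delta)\rho$, with $\tau=g(\rho)$. The second quantity is at least $\Lambda f(\rho)-(N-2)S(g(\rho))$, which tends to $\bar t$. So in this case every best response earns at least $(1-o(1))\bar t\rho$.

*Step 3: a best response $\phi\ge\rho$ satisfies $\phi\sim\hat b$ and $\rho\le(1+o(1))\hat a$.* Lemma 2(b) gives $t(\phi)\le\bar t(N-1)/N$. So $\phi\ge\hat a$ for small $\beta$, by Step 1. Pass to a subsequence with $\rho/\phi\to\alpha\in[0,1]$.

If $\alpha=1$, then Lemma 2(c) and (10) give
$$
t((1-\delta)\rho)\ge\Big(\frac N{N-1}-o(1)\Big)t(\phi).
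$$
For small $\delta$ this contradicts optimality. So $\alpha<1$.

Since $t(\phi)>0$, (9) and (F2) now give $\phi=O(P)$ and $t(\phi)=O(q\log(1/q))\to0$. If $\alpha>0$, this contradicts Step 2. Hence $\alpha=0$.

Pass to a further subsequence with $\phi/P\to\theta\in[0,\infty)$. If $\theta=0$, then (9) and (F2) give $\mathcal M_1=o(qP)$, contradicting Step 1. So $\theta>0$. With $v=\Omega^{-1}(\theta^{-k})$, (9) and (F1) give
$$
\limsup\frac{\mathcal M_1}{(N-1)qP}\le v^+\,\Omega(v)^{-1/k}.
$$
Step 1 forces $v=v^*$. Thus $\phi\sim\hat b$ and $\mathcal M_1\sim\bar t\hat a$. Along any subsequence with $\rho\ge\hat a$, Step 2 now gives $\rho\le(1+o(1))\hat a$.

*Step 4: the cycle.* Fix $\delta\in(0,1)$. Put $a^\pm=(1\pm\delta)\hat a$, $b^\pm=(1\pm\delta)\hat b$ and $\psi=a^+$. Step 3 gives (C1) with the strict inequality $\rho<\psi$, and this implies (C3).

If $\rho\le b^+$, apply Lemma 2(a) to any price, with $\tau=2g(b^+)$. By (F3), the first quantity is at most $\bar t+o(1)$. The second is at most $\Lambda-(N-1)S(g(b^+))=o(1)$. So the throughput is at most $\bar t+o(1)$, and Step 1 gives (C2).

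Lemma 5 applies, and $\delta$ was arbitrary. ∎

**Proof of Theorems 2(i) and 3.** Let $\Lambda_\beta$ converge to a value satisfying the hypothesis of Theorem 2(i). This includes the case of constant $\Lambda$. At the limiting value, $0<\phi_U\le\underline\phi<\phi_h$. Also
$$
m(\underline\phi)=e\underline\phi,\qquad m'(\underline\phi)=e\big(1-N\varepsilon(\underline\phi)\big).
$$
So $\varepsilon_0:=\lim\varepsilon(\underline\phi)\ge1/N$, with equality exactly in the setting of Theorem 3.

Describe a price $\phi$ by the scaled price $p$, where $g(\phi)=g(\underline\phi)+\kappa p$. Let platform 1 use $p$ and all its rivals use $p'$. With $\sigma=g(\underline\phi)+\kappa\xi$, equation (2) becomes
$$
Y_\beta(\xi-p)+(N-1)Y_\beta(\xi-p')=N(1-\exp(-\kappa\xi))/\kappa .
$$
The limiting equation is
$$
y_1+(N-1)y_2=N\xi,\qquad y_1=Y(\xi-p),\quad y_2=Y(\xi-p'). \tag{11}
$$
It has a unique root $\xi>\max(p,p')$, and this root is simple. By Lemma 3(a) and the implicit function theorem, the exact root converges to it in $C^2$, locally in $(p,p')$.

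Consider the scaled payoff
$$
U_\beta(p,p')=\frac1\kappa\log\frac{\mathcal M_1}{e\underline\phi}=\frac1\kappa\log\frac\phi{\underline\phi}+\frac1\kappa\log\frac{t_1}e .
$$
The first term has $p$-derivative $1/\varepsilon(\phi)$. It is therefore concave, and converges locally in $C^1$ to $p/\varepsilon_0$. The second term converges locally in $C^2$ to $-y_1$. Put $U=p/\varepsilon_0-y_1$.

*Step 1: unimodality in the diffusion game.* Fix $p'$. Write $y_i=y(z_i)$, and use subscripts likewise for $\eta,V,K,u$. By (11), $0<d\xi/dp<1$. Hence $dy_1/dp>0$, and we may use $y_1$ as the variable.

Differentiating (11) together with $p=\xi-h(z_1)$ and $p'=\xi-h(z_2)$ gives
$$
\frac{dz_1}{dy_1}=\frac1{V_1},\qquad \frac{dz_2}{dy_1}=\frac{-1}{N-1+\eta_2},\qquad G:=\frac{dp}{dy_1}=u_1+\frac{\eta_2}{N-1+\eta_2}.
$$
We apply Lemma 4, along with $1+\eta_2\le N-1+\eta_2$ and $2(N-1+\eta_2)\ge N$:
$$
\frac{dG}{dy_1}=-\frac{K_1}{V_1^3}+\frac{(N-1)K_2}{(N-1+\eta_2)^3}<-u_1+\frac{(N-1)V_2}{N(N-1+\eta_2)}=\frac1N-G .
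$$
Now $\partial_pU=1/\varepsilon_0-1/G$. At a critical point $G=\varepsilon_0\ge1/N$, so
$$
\partial_p^2U=G^{-3}\,dG/dy_1<0 .
$$
Hence there is at most one critical point. If there is one, $U(\cdot,p')$ increases strictly before it and decreases strictly after it.

On the diagonal, (11) gives $z_1=z_2=p$ and $G=\Gamma(u(p))$. So $(\partial_pU)(p,p)$ changes sign at the unique $z^*$ with $\Gamma(u(z^*))=\varepsilon_0$. This $z^*$ is the unique maximizer of $U(\cdot,z^*)$, with value $U^*=z^*/\varepsilon_0-y(z^*)$.

If $\varepsilon_0=1/N$, then $U^*=C_N$, and (11) gives $U=(N-1)y_2-Nh(z_1)$. As $p\to\infty$ we have $\xi\to\infty$, $y_2\to0$ and $y_1\to\infty$, so $U\to0$. Since $U(\cdot,z^*)$ decreases strictly after $z^*$, we get $C_N>0$.

*Step 2: bounded deviations.* By the sign change, $(\partial_pU_\beta)(p,p)$ has a zero $p_\beta\to z^*$. By Theorem 1, this is the only candidate for an NE. Its scaled payoff tends to $U^*$.

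For small $\beta$, the function $U_\beta(\cdot,p_\beta)$ is concave on a fixed neighbourhood of $z^*$ and stationary at $p_\beta$. It also converges locally uniformly to $U(\cdot,z^*)$. So for each fixed $R>|z^*|+1$ and all small $\beta$, it is maximized over $[-R,R]$ at $p_\beta$.

*Step 3: large deviations.* For $p\le-R$, the bound $t_1<e$ gives $U_\beta\le-R/\varepsilon_0+o(1)$.

For $p\ge R$ with $\mathcal M_1>0$, use Lemma 2(b) and $\log x\le x-1$. They give, with $C$ independent of $R$,
$$
U_\beta(p,p_\beta)\le\frac1\kappa\Big(\frac{m(\phi)}{e\underline\phi}-1\Big)+C\,Y(R-z^*)+o(1).
$$
If $\varepsilon_0>1/N$, concavity of $m$ bounds the first term by $(1/\varepsilon_0-N)R+o(1)$. If $\varepsilon_0=1/N$, the first term is at most $\Delta_\beta$.

Suppose that $\varepsilon_0>1/N$, or that $\varepsilon_0=1/N$ and $\limsup\Delta_\beta<C_N$. Since $Y(\infty)=0$, for large $R$ all deviations with $|p|\ge R$ are unprofitable when $\beta$ is small. So $p_\beta$ is an NE.

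For constant $\Lambda$ with $\varepsilon_0=1/N$, we have $\Delta_\beta=0<C_N$. This proves Theorem 2(i), where the price formula follows from $p_\beta\to z^*$. It also proves the existence claim of Theorem 3.

*Step 4: non-existence.* Let $\varepsilon_0=1/N$ and $\liminf\Delta_\beta>C_N$. At $\Lambda_\beta$ we then have $\phi_U>\underline\phi$ and
$$
e\underline\phi\,\kappa\Delta_\beta=m(\phi_U)-m(\underline\phi)\le m'(\underline\phi)(\phi_U-\underline\phi).
$$
Since $m'(\underline\phi)\to0$, it follows that $(\phi_U-\underline\phi)/\kappa\to\infty$.

The positive number $t^*=\Lambda f(\phi_U)-(N-1)e$ therefore satisfies
$$
(e-t^*)/\kappa=\Lambda\big(f(\underline\phi)-f(\phi_U)\big)/\kappa\to\infty .
$$
So $L(t^*)=o(\kappa)$ by Lemma 3(b). By Lemma 2(a) with $\tau=g(\phi_U)+L(t^*)$, the price $\phi_U$ earns at least $e\underline\phi(1+\kappa\Delta_\beta)-o(\kappa)$. The only candidate earns $e\underline\phi(1+\kappa C_N)+o(\kappa)$, so it is not an NE. ∎

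**Proof of Theorem 4.** We use $a^\pm,b^\pm,\psi$ from the proof of Theorem 2(ii). If $n$ is not a reset, then $\pi_n\le\rho_{n+1}\le\rho_n$.

Suppose there are finitely many resets. Then $\rho_n$ converges, and its limit $\rho_\infty$ equals $\limsup\pi_n$. By compactness and continuity of the payoffs, $\rho_\infty$ is a best response to a rival profile with maximum $\rho_\infty$. This contradicts (C1), since $\psi<b^-$.

Let $n<n'$ be consecutive resets. Then $\rho_{n+1}=\pi_n=\phi_U+o(\kappa)$. By (C1) and (C2), all later $\rho_j$ lie in $[a^-,b^+]$, and $\rho_{n'}\le\psi$. So $\rho_{n'}=\phi_L+O(\kappa)$.

For $n<j<n'$, (6) and the continuity of $\omega$ give, uniformly,
$$
g(\pi_j)=g(\rho_j)-\kappa\,\omega(\rho_j)+o(\kappa).
$$
In particular, $\rho_j$ falls by $O(\kappa)$ per revision. Since $\rho_{j+N-1}=\max(\pi_j,\dots,\pi_{j+N-2})$, we obtain for $j+N-1\le n'$ that
$$
g(\rho_{j+N-1})=g(\rho_j)-\kappa\,\omega(\rho_j)+o(\kappa).
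$$
Thus $\int_{\phi_L}^{\rho_j}g'/\omega$ falls by $(1+o(1))\kappa$ every $N-1$ revisions. Summing gives the stated count. ∎

## Appendix B

**Lemma 4.** *For all real $z$, $\ \eta V^2<K<V(1+\eta)/2$.*

**Proof.** Suppose that $F\in C^1(\mathbb R)$ tends to $0$ at $-\infty$, and that $F'>0$ wherever $F\le0$. Then $F>0$ everywhere. Indeed, if $F(z_0)\le0$, then $F$ attains a negative minimum on $(-\infty,z_0]$, and $F'\le0$ there. We apply this observation to three functions, each of which vanishes at $-\infty$.

First let $F=y^2-V$. Then $F'=2yV-hF$, which is positive wherever $F\le0$. So $K=hF>0$, which is Sampford's inequality [12]. It also follows that $y>\sqrt V>V$.

Next let $F=y^2-V-yV^2=(K-\eta V^2)/h$. Wherever $F\le0$ we have $K\le\eta V^2$. Using $\eta+V=1$ and $\eta V\le1/4$,
$$
F'=2yV-K-V^3-2yVK\ge2yV-V^2-2y\eta V^3\ge yV(1-2\eta V^2)>0 .
$$
This proves the lower bound.

Finally let $F=1-\eta^2-2K=V(1+\eta)-2K$. Since $K'=2\eta V-(y+h)K$,
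$$
F'=2\eta K-4\eta V+2(y+h)K .
$$
Wherever $F\le0$ we have $2K\ge V(1+\eta)\ge2V\sqrt\eta$. Also $y+h\ge2\sqrt\eta$. Hence $F'\ge2\eta K>0$ there, which proves the upper bound. ∎

**Lemma 5.** *Fix $\beta>0$. Let $0\le a^-\le a^+$ and $a^-\le\psi<b^-\le b^+\le\phi_h$. Suppose that every best response $\phi$, to every rival profile with maximum $\rho$, satisfies:*

- *(C1) if $\phi\ge\rho$, then $\rho\le\psi$ and $\phi\in[b^-,b^+]$;*
- *(C2) if $\rho\le b^+$, then $\phi\ge a^-$;*
- *(C3) if $\rho=\psi$, then $\phi\le a^+$.*

*Then there is no NE, and there is a least equilibrium cycle. Its left endpoint lies in $[a^-,a^+]$ and its right endpoint in $[b^-,b^+]$.*

**Proof.** An NE is symmetric by Theorem 1. By (C1), its price would be both at most $\psi$ and at least $b^-$. So there is no NE, and the equilibrium cycles are exactly the closed intervals that are closed under best responses. By (C1) and (C2), $[a^-,b^+]$ is one of them.

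Let $[a,b]$ be any equilibrium cycle. A best response to rivals who all charge $a$ lies in $[a,b]$. So (C1) gives $a\le\psi$ and $b\ge b^-$. Hence $\psi\in[a,b]$, and (C3) gives $a\le a^+$.

The intersection of all equilibrium cycles is therefore a closed interval containing $[\psi,b^-]$. It is closed under best responses, so it is the least equilibrium cycle. Its endpoints lie in the stated ranges. ∎

## References

[1] T. S. Walunj, S. Singhal, V. Kavitha and J. Nair, "Pricing, competition and market segmentation in ride hailing," Allerton Conference, 2022; arXiv:2208.01973.

[2] T. S. Walunj, S. Singhal, J. Nair and V. Kavitha, "On the interplay between pricing, competition and QoS in ride-hailing," arXiv:2308.14496.

[3] T. S. Walunj, S. Singhal, V. Kavitha and J. Nair, "Equilibrium cycle: a 'dynamic' equilibrium," arXiv:2411.08471.

[4] K. Basu and J. W. Weibull, "Strategy subsets closed under rational behavior," *Economics Letters* 36, 1991.

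[5] R. Levitan and M. Shubik, "Price duopoly and capacity constraints," *International Economic Review* 13, 1972.

[6] X. Vives, "Rationing rules and Bertrand–Edgeworth equilibria in large markets," *Economics Letters* 21, 1986.

[7] E. Maskin and J. Tirole, "A theory of dynamic oligopoly, II: Price competition, kinked demand curves, and Edgeworth cycles," *Econometrica* 56, 1988.

[8] J.-P. Bénassy, "Market size and substitutability in imperfect competition: a Bertrand–Edgeworth–Chamberlin model," *Review of Economic Studies* 56, 1989.

[9] D. Acemoglu and A. Ozdaglar, "Competition and efficiency in congested markets," *Mathematics of Operations Research* 32, 2007.

[10] G. Allon and I. Gurvich, "Pricing and dimensioning competing large-scale service providers," *Manufacturing & Service Operations Management* 12, 2010.

[11] A. R. Ward and P. W. Glynn, "A diffusion approximation for a Markovian queue with reneging," *Queueing Systems* 43, 2003.

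[12] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Annals of Mathematical Statistics* 24, 1953.

[13] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston, 1975.
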